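# The Consequences of Generalized Conditional Syntax Splitting for Rational, Renaming-Invariant Inference Are Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting postulates require reasoning from a conditional belief base to ignore the parts of the base that are irrelevant to a query. Generalized conditional syntax splitting has recently been verified for several inductive inference operators, leaving open which inferences the postulate itself enforces or excludes. In this article, we show that no algorithm can determine this, although all belief bases are finite and propositional. We consider the operators that satisfy the postulate and are invariant under renaming of atoms. Deciding whether all rational such operators draw a given inference is r.e.-complete. Deciding whether some rational, or some preferential, such operator draws it is co-r.e.-complete. Both results persist if the operators must extend System Z or System W. We also characterize the rational operators in question by local rankings with values in an ordered abelian group. Finally, we identify two decidable cases. There is a least preferential operator satisfying the postulate, and it is computable. If only unconditional syntax splitting is required, both problems are decidable for rational, renaming-invariant operators.

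## 1 Introduction

A reasoner who is asked about one topic should be able to disregard beliefs about unrelated topics. Parikh (1999) made this precise for belief revision, and Kern-Isberner et al. (2020) formulated a corresponding postulate (SynSplit) for inference from conditional belief bases. Heyninck et al. (2023) extended it to subbases that share atoms and linked it to the drowning problem. Spiegel et al. (2025, 2026) then allowed the subbases to share nontrivial conditionals. They proved their postulate (CSynSplit$^g$) for lexicographic inference, System W, c-inference and c-core closure, while System Z violates it.

These results concern individual operators. Anyone who adopts (CSynSplit$^g$) as a requirement will also want to know what it commits them to: which inferences must be drawn from a given base, and which may be drawn? For the classical postulates, the first question has a simple answer. System P enforces exactly the p-entailed inferences, rational monotony enforces no more, and the problem is coNP-complete (Lehmann and Magidor, 1992). The stronger semantics classified by Eiter and Lukasiewicz (2000) are decidable as well. We know of no earlier answer for a splitting postulate.

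We show that for (CSynSplit$^g$) both questions are undecidable, assuming that operators are rational and that the names of atoms do not matter. The reason is that the postulate connects different belief bases. One inference from one base can fix the cost of finitely many local changes to a world, and splitting transfers these costs to arbitrarily large bases. In a base that encodes a periodic tiling of the plane, the costs add up to a contradiction. If there is no such tiling, we construct an operator on all belief bases that has these costs.

The main contributions of this article are:

- Proofs that, among the renaming-invariant operators satisfying (CSynSplit$^g$), it is undecidable whether all rational ones draw an inference, and whether some rational or some preferential one does, even if they must extend System Z or System W (Theorem 18);
- A characterization of the rational operators among them by local valuations (Proposition 7);
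- A computable least preferential operator satisfying (CSynSplit$^g$) (Proposition 21), so that here rational monotony turns a decidable set of consequences into an undecidable one;
- Decidability of both questions for rational, renaming-invariant operators under (SynSplit) (Proposition 22).

Two of our tools adapt earlier ideas. Undecidability results for graphs with prescribed neighbourhoods go back to Bulitko (1973) and Winkler (1983), and Csóka (2012) derives such results from tilings. The construction of an ordered group from separable, symmetric preferences is known from social choice theory (Krause, 1995; Pivato, 2014).

Sect. 2 provides the background, and Sect. 3 defines the two decision problems. Sect. 4 introduces local valuations. We prove undecidability in Sect. 5, treat the decidable cases in Sect. 6, and conclude in Sect. 7.

## 2 Formal Basics

A signature $\Sigma$ is a finite subset of a fixed countably infinite set of atoms. Its propositional language, with constants $\top$ and $\bot$, is $\mathcal L(\Sigma)$, and its set of worlds is $\Omega(\Sigma)$. We write $AB$ for $A\wedge B$ and $\overline A$ for $\neg A$. A world is identified with its complete conjunction and with its set of true atoms. Its reduct to $X\subseteq\Sigma$ is $\omega^X$.

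A conditional $(B|A)$ is *verified* by the models of $AB$ and *falsified* by the models of $A\overline B$. It *mentions* $X$ if an atom of $X$ occurs in it. A *belief base* $\Delta$ is a finite set of conditionals, each containing at least one atom, together with a signature $\Sigma$ that includes their atoms.

A set of conditionals *tolerates* $\delta$ if some world verifies $\delta$ and falsifies no member of the set. All belief bases in this article are strongly consistent. This means that $\Delta$ has a partition $(\Delta^0,\dots,\Delta^k)$ in which $\Delta^j$ consists of the members of $\Delta^j\cup\dots\cup\Delta^k$ tolerated by this union (Goldszmidt and Pearl, 1996). In particular, some world falsifies no conditional of $\Delta$. We put $z_\Delta(\delta)=j$ for $\delta\in\Delta^j$.

An *inductive inference operator* (Kern-Isberner et al., 2020) maps each belief base to a relation $\mathrel{|\!\sim}_\Delta$ on $\mathcal L(\Sigma)$ such that:

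**(DI)** $(B|A)\in\Delta$ implies $A\mathrel{|\!\sim}_\Delta B$.

**(TV)** $A\mathrel{|\!\sim}_\emptyset B$ implies $A\models B$.

We call an operator *preferential* if its relations satisfy System P and infer $\bot$ only from unsatisfiable formulas. A relation satisfies System P iff there is a finite, strictly partially ordered set of states labelled by worlds such that $A\mathrel{|\!\sim}B$ holds exactly when all minimal states satisfying $A$ satisfy $B$ (Kraus et al., 1990). For a preferential operator, we obtain a strict partial order on worlds by
$$\omega\prec_\Delta\omega'\quad\text{iff}\quad\omega\ne\omega'\text{ and }\omega\vee\omega'\mathrel{|\!\sim}_\Delta\omega .$$

A preferential operator is *rational* if its relations also satisfy rational monotony. Equivalently, $\prec_\Delta$ is the strict part of a total preorder $\preceq_\Delta$, and $A\mathrel{|\!\sim}_\Delta B$ holds iff all $\preceq_\Delta$-minimal models of $A$ satisfy $B$ (Lehmann and Magidor, 1992). The rational operators are thus the operators given by ranking functions with finite ranks.

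An operator *extends* another if it draws all of the other's inferences. We refer to three operators.

- **System Z** (Goldszmidt and Pearl, 1996) is the rational operator given by the ranks $\kappa^z(\omega)=1+\max\{z_\Delta(\delta)\mid\omega\text{ falsifies }\delta\}$, where $\max\emptyset=-1$.
- **System W** (Komo and Beierle, 2022) puts $\omega<^{\mathsf w}\omega'$ if the two worlds falsify different conditionals and, in the last $\Delta^j$ where they do, $\omega$ falsifies a proper subset of those falsified by $\omega'$. It infers $B$ from $A$ if every model of $A\overline B$ has a model of $AB$ below it.
- **Lexicographic inference** (Lehmann, 1995) compares the numbers of falsified conditionals instead. It is rational and extends System W, which extends System Z.

It is convenient to express generalized safety in terms of sets of atoms. For $Y\subseteq\Sigma$, let $\Delta-Y$ be the base over $\Sigma\setminus Y$ formed by the conditionals that do not mention $Y$.

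**Definition 1 (generalized safe splitting; Spiegel et al., 2026).** A set $Y\subseteq\Sigma$ is *repairable* in $\Delta$ if every world can be changed on $Y$ so that it falsifies no conditional of $\Delta$ mentioning $Y$. A *splitting* of $\Delta$ is a pair $(X,Y)$ of disjoint repairable sets such that no conditional of $\Delta$ mentions both.

In the notation of Spiegel et al., this is $\Delta=\Delta_1\bigcup^{\sf gs}_{X,Y}\Delta_2\mid\Sigma_3$ with $\Delta_1=\Delta-Y$, $\Delta_2=\Delta-X$ and $\Sigma_3=\Sigma\setminus(X\cup Y)$. Their postulates range over all splittings, all $A,B\in\mathcal L(X)$ and all complete conjunctions $E$ over $\Sigma_3$.

**(CRel$^g$)** $AE\mathrel{|\!\sim}_\Delta B$ iff $AE\mathrel{|\!\sim}_{\Delta-Y}B$.

**(CInd$^g$)** $AE\mathrel{|\!\sim}_\Delta B$ iff $AED\mathrel{|\!\sim}_\Delta B$, for all $D\in\mathcal L(Y)$ such that $DE\mathrel{|\!\sim}_\Delta\bot$ fails.

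**(CSynSplit$^g$)** Both (CRel$^g$) and (CInd$^g$) hold.

For preferential operators, the condition on $D$ just says that $D$ is satisfiable. The postulate (SynSplit) consists of the instances with $\Sigma_3=\emptyset$. Lexicographic inference satisfies (CSynSplit$^g$) (Spiegel et al., 2026, Sect. 5.2).

Our last postulate holds for the three operators above, and also for p-entailment and c-inference. Heyninck et al. (2025) study language independence in more depth.

**(Ren)** For every bijection $\pi:\Sigma\to\Sigma'$, we have $A\mathrel{|\!\sim}_\Delta B$ iff $\pi A\mathrel{|\!\sim}_{\pi\Delta}\pi B$.

## 3 Forced and Admissible Inferences

Let $\mathcal P$ be the class of preferential operators satisfying (Ren) and (CSynSplit$^g$), and let $\mathcal R$ be the class of its rational members. A superscript $z$ or $w$ restricts a class to the operators extending System Z or System W. All six classes contain lexicographic inference.

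**Definition 2 (forced, admissible).** Let $\mathcal C$ be a class of operators. An inference $(\Delta,A,B)$ is *$\mathcal C$-forced* if $A\mathrel{|\!\sim}_\Delta B$ holds for every operator in $\mathcal C$. It is *$\mathcal C$-admissible* if this holds for some operator in $\mathcal C$.

The following lemma carries comparisons of worlds from one base to another.

**Lemma 3.** *Consider an operator in $\mathcal P$, a splitting $(X,Y)$ of $\Delta$, and worlds $\omega,\omega'$ that agree outside $X$. Then $\omega\prec_\Delta\omega'$ iff $\omega^{\Sigma\setminus Y}\prec_{\Delta-Y}\omega'^{\,\Sigma\setminus Y}$. For operators in $\mathcal R$, the same holds for $\preceq$.*

*Proof.* Assume $\omega\neq\omega'$, and let $A=\omega^X\vee\omega'^X$, $B=\omega^X$, $E=\omega^{\Sigma_3}$ and $D=\omega^Y$. The left side is equivalent to $AED\mathrel{|\!\sim}_\Delta B$ and the right side to $AE\mathrel{|\!\sim}_{\Delta-Y}B$. By (CInd$^g$) and (CRel$^g$), both are equivalent to $AE\mathrel{|\!\sim}_\Delta B$. The claim for $\preceq$ follows by totality. ∎

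We will apply Lemma 3 to bases that describe graphs. All graphs are finite and simple. We write $G[X]$ for the subgraph induced by $X$, and $N[X]$ for the set of vertices in $X$ or adjacent to $X$.

**Definition 4 (graph base).** For a graph $G$ with vertex set $V$, the base $\Delta_G$ over the signature $V$ contains $(\overline v|\top)$ for each vertex $v$, and $(\overline u\vee\overline v|\top)$ for each ordered pair of adjacent vertices $u,v$.

The worlds of $\Delta_G$ are the subsets of $V$, and we abbreviate $\prec_{\Delta_G}$ by $\prec_G$. Every set of vertices can be repaired by making its atoms false, so $(X,V\setminus N[X])$ is always a splitting. For an operator in $\mathcal P$ and sets $S,S'$ that agree outside $X$, Lemma 3 gives
$$S\prec_G S'\quad\text{iff}\quad S\cap N[X]\ \prec_{G[N[X]]}\ S'\cap N[X].\tag{1}$$
Moreover, (DI) and the rule And show that the world $\emptyset$ is inferred from $\top$. Cautious monotony then yields
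$$\emptyset\prec_G S\quad\text{for all nonempty }S\subseteq V.\tag{2}$$

The next example derives an inference from a small base by a detour through a larger one.

**Example 5 ($\Delta_P$).** Let $P$ be the path $p-u-q$. We claim that $(\Delta_P,\,p\overline q,\,\overline u)$ is $\mathcal R$-forced. Otherwise, some operator in $\mathcal R$ has $\{p,u\}\preceq_P\{p\}$. Take two disjoint copies of the cycle $1-2-3-4-1$, and write their worlds as pairs. With $\approx$ denoting a tie, we get
$$(\{1,3\},\emptyset)\approx(\{1\},\{1\})\succeq(\{1,2,3\},\{1,2,3\})\approx(\{1,3\},\{1,2,3,4\}).$$
The middle step applies the assumption four times, using (1) and (Ren). In each outer step, (1) reduces the comparison to two disjoint copies of $P$. There the two worlds are exchanged by swapping the copies, so they are tied. Deleting the first cycle by (1) now gives $\{1,2,3,4\}\preceq\emptyset$, contrary to (2).

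Example 16 will show that this derivation cannot be carried out with bases over at most three atoms.

## 4 Characterizing Rational Operators by Local Valuations

Spiegel et al. (2026, Sect. 6.2) give sufficient conditions on ranking functions for (CSynSplit$^g$). We use a weaker condition, which becomes necessary as well if ranks may lie in any totally ordered abelian group $\mathbb G$.

**Definition 6 (local valuation).** A *valuation* assigns to each belief base $\Delta$ a function $\rho_\Delta:\Omega(\Sigma)\to\mathbb G$ such that $\rho_{\pi\Delta}(\pi\omega)=\rho_\Delta(\omega)$ for all renamings $\pi$. It is *local* if, for every splitting $(X,Y)$ of every $\Delta$, the difference
$$\rho_\Delta(\omega)-\rho_{\Delta-Y}(\omega^{\Sigma\setminus Y})$$
does not depend on $\omega^X$. The *induced* relation for $\Delta$ infers $B$ from $A$ if all $\rho_\Delta$-minimal models of $A$ satisfy $B$.

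**Proposition 7.** *The relations induced by a local valuation are rational and satisfy (Ren) and (CSynSplit$^g$). Conversely, every operator in $\mathcal R$ is induced by a local valuation.*

*Proof.* **(I)** Let $\rho$ be local. Rationality and (Ren) are immediate. Fix a splitting $(X,Y)$ and a complete conjunction $E$ over $\Sigma_3$. On the models of $E$, we have $\rho_\Delta(\omega)=\rho_{\Delta-Y}(\omega^XE)+r(\omega^Y)$ for some function $r$. A minimal model of $AED$ therefore consists of a $\rho_{\Delta-Y}$-minimal model of $AE$ and an $r$-minimal model of $D$, and every such combination is minimal. The reducts to $X$ are thus the same for all satisfiable $D$, including $D=\top$, and the same as for $\Delta-Y$. This proves (CInd$^g$) and (CRel$^g$).

**(II)** Fix an operator in $\mathcal R$. A *comparison* is a triple $t=(\Delta,\omega,\omega')$, taken up to renaming. Its sign is positive if $\omega'\prec_\Delta\omega$, negative if $\omega\prec_\Delta\omega'$, and zero otherwise. Let $t^*=(\Delta,\omega',\omega)$. Define $t+t'$ by making the signatures disjoint, uniting the bases and concatenating corresponding worlds. The comparisons then form a commutative monoid, and they have two properties.

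(a) If $t$ and $t'$ have nonnegative sign, so has $t+t'$, and its sign is positive if one of theirs is. Indeed, the two signatures form a splitting of the united base. So we can change one component at a time and use Lemma 3 and transitivity. The same holds with signs reversed. In particular, adding a comparison of sign zero preserves the sign.

(b) If a renaming $\pi$ of $\Delta$ onto itself maps $\omega$ to $\omega'$, then $(\Delta,\omega,\omega')$ has sign zero. Otherwise, by (Ren), the finite orbit $\omega,\pi\omega,\pi^2\omega,\dots$ would form a strict cycle. In particular, $t+t^*$ has sign zero.

Put $t\ge t'$ if $t+t'^*$ has nonnegative sign. This relation is total. It is transitive by (a), since $t+t'^*+t'+t''^*$ has the same sign as $t+t''^*$. For the same reason, $t\ge t'$ iff $t+s\ge t'+s$. The equivalence classes $[t]$ therefore form a totally ordered abelian group, in which $-[t]=[t^*]$ and $[t]$ has the sign of $t$.

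Applying (b) to the cyclic shift of three copies of $\Delta$ gives
$$[\Delta,\omega,\omega']+[\Delta,\omega',\omega'']+[\Delta,\omega'',\omega]=0 .$$
Define $\rho_\Delta(\omega)=[\Delta,\omega,\omega_0]$ for a $\preceq_\Delta$-minimal world $\omega_0$. By the displayed identity, the choice of $\omega_0$ is irrelevant, and $\rho_\Delta(\omega)-\rho_\Delta(\omega')=[\Delta,\omega,\omega']$. Hence $\rho$ is a valuation that induces the operator.

For locality, let $(X,Y)$ be a splitting of $\Delta$, and let $t=(\Delta,\omega,\omega')$ with $\omega,\omega'$ agreeing outside $X$. Let $s$ be the comparison of their reducts in $\Delta-Y$. If $\Sigma'$ is the signature of the second summand of $t+s^*$, then $(X\cup\Sigma',Y)$ is a splitting of the base of $t+s^*$. By Lemma 3, $t+s^*$ has the same sign as $s+s^*$, namely zero. So $[t]=[s]$, which is locality. ∎

Thus, an inductive inference operator belongs to $\mathcal R$ exactly if a local valuation induces it.

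The valuations we construct take values in the polynomials $\mathbb Z[x]$, where a polynomial is positive if its leading coefficient is. For $\Gamma\subseteq\Delta$, let
$$\lambda_\Delta^\Gamma(\omega)=\sum_{\delta\in\Gamma,\ \omega\text{ falsifies }\delta}x^{z_\Delta(\delta)} .$$
Taking $\Gamma=\Delta$ gives lexicographic inference. The first part of the next lemma is due to Spiegel et al. (2026, Sect. 5.1).

**Lemma 8.** *Let $U$ be repairable in $\Delta$.*

1. *$z_{\Delta-U}(\delta)=z_\Delta(\delta)$ for all $\delta\in\Delta-U$.*
2. *If $Y$ is repairable in $\Delta$, then $Y\setminus U$ is repairable in $\Delta-U$. Hence a splitting $(X,Y)$ of $\Delta$ yields the splitting $(X\setminus U,Y\setminus U)$ of $\Delta-U$.*

*Proof.* 1. Let $\Gamma\subseteq\Delta$ and $\delta\in\Gamma-U$. Then $\Gamma$ tolerates $\delta$ iff $\Gamma-U$ does, because a witness for $\Gamma-U$ can be extended to $U$ and repaired there. Apply this to $\Gamma=\Delta^j\cup\dots\cup\Delta^k$ for $j=0,1,\dots$ in turn.

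2. Given a world over $\Sigma\setminus U$, extend it arbitrarily, repair it on $Y$, and delete $U$ again. ∎

## 5 Undecidability of the Consequences of (CSynSplit$^g$)

We first present an undecidable problem on graphs and translate its instances into inferences. Then we show that positive instances exclude an inference, whereas negative instances yield an operator that draws it.

### 5.1 Graphs with Prescribed Neighbourhoods

**Definition 9 ($\mathcal H$-graph).** A *pattern set* $\mathcal H$ is a finite nonempty set of graphs, each having at least two vertices and a vertex adjacent to all others. A vertex $u$ of a graph $G$ is *good* if $G[N[u]]$ is isomorphic to a member of $\mathcal H$, and *bad* otherwise. An *$\mathcal H$-graph* is a nonempty graph without bad vertices.

The *periodic domino problem* takes a finite set of tiles with a horizontal and a vertical matching relation. It asks whether $\mathbb Z^2$ has a tiling that respects both relations and is periodic in both coordinates. This problem is r.e.-complete, that is, many-one complete for the recursively enumerable sets (Gurevich and Koryakov, 1972; see Börger et al., 1997, Appendix A). We include a proof of the following variant of the neighbourhood results cited in Sect. 1, since we need this exact form.

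**Lemma 10.** *Deciding whether a pattern set $\mathcal H$ admits an $\mathcal H$-graph is r.e.-hard.*

*Proof.* Given a tile set, a *type* is a pair $(\tau,p)$ of a tile $\tau$ and a *position* $p\in\mathbb Z_3^2$. If there are $M$ types, assign them the distinct *sizes* $M+1,\dots,2M$. Let
$$d_0,\dots,d_5=(1,0),\ (1,1),\ (0,1),\ (-1,0),\ (-1,-1),\ (0,-1).$$
A *wheel* consists of a hub of some type $(\tau,p)$ joined to a 6-cycle, the rim. The $k$-th rim vertex has a type $(\tau_k,p+d_k)$, where $\tau_0$ fits to the right of $\tau$ and $\tau_2$ fits above $\tau$. Tile sets without wheels are trivially negative instances and can be disregarded.

To *blow up* a typed graph, replace each vertex by a clique, its *block*, whose size is that of its type, and join the blocks of adjacent vertices completely. Let $\mathcal H$ consist of the blown-up wheels.

Suppose that a periodic tiling exists. Choose a period $n\ge6$ divisible by 3. Join each point $v\in\mathbb Z_n^2$ to the points $v+d_k$, and give it the type formed by its tile and $v\bmod 3$. Every closed neighbourhood is a wheel, so the blow-up is an $\mathcal H$-graph.

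Conversely, let $G$ be an $\mathcal H$-graph. Call $u$ and $v$ *twins* if $N[u]=N[v]$. The hub block of $N[u]$ consists of the vertices adjacent to all others in $N[u]$, so it contains the twins of $u$. Now let $v$ be any vertex of this block, so that $N[u]\subseteq N[v]$. If $u$ were in a rim block of $N[v]$, then $N[u]$ would consist of the hub block and three consecutive rim blocks of $N[v]$. It would then have no three pairwise nonadjacent vertices, unlike a blown-up wheel. So $u$ is in the hub block of $N[v]$, and $u,v$ are twins.

Thus every twin class is a hub block, and its size determines a type. A twin class that meets $N[u]$ lies within a single block of $N[u]$, because different blocks have different closed neighbourhoods there. Two classes together have more than $2M$ vertices. Hence each block of $N[u]$ is exactly one class.

Consequently, a class $c$ with position $p$ is adjacent to exactly six classes $s_0(c),\dots,s_5(c)$, where $s_k(c)$ is the only one with position $p+d_k$. The map $s_3$ inverts $s_0$, and $s_5$ inverts $s_2$. Since $s_1(c)$ is adjacent to $s_0(c)$ and to $s_2(c)$, comparing positions gives $s_2s_0=s_1=s_0s_2$. Fix $c$, and place the tile of $s_0^is_2^j(c)$ at $(i,j)$. This respects both matching relations. It is periodic because $s_0$ and $s_2$ permute a finite set. ∎

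### 5.2 The Test Graph

Fix a pattern set $\mathcal H$. Let $\operatorname{cut}_G(S)$ be the number of edges of $G$ with exactly one end in $S$. Each of the following tests adds a good vertex to $S$ and balances the change of the cut by means of isolated vertices.

**Definition 11 (test graph).** A *test* is a triple $t=(H,u,T)$, where $H\in\mathcal H$, the vertex $u$ is adjacent to all other vertices of $H$, and $T$ is a set of neighbours of $u$. Let $w=\deg(u)-2|T|$. The graph $H_t$ consists of $H$ and a set $C$ of $|w|$ isolated vertices, called *tokens*. Put
$$(\alpha_t,\beta_t)=\begin{cases}(T\cup C,\ \ T\cup\{u\})&\text{if }w\ge0,\\ (T,\ \ T\cup\{u\}\cup C)&\text{if }w<0.\end{cases}$$
The *test graph* $K$ is the disjoint union of all $H_t$. Let $S_0$ be the union of all $\beta_t$, and let $S_t$ result from $S_0$ by replacing $\beta_t$ with $\alpha_t$. Reading these sets as worlds of $\Delta_K$, define
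$$A_{\mathcal H}=S_0\vee\bigvee_tS_t,\qquad B_{\mathcal H}=S_0 .$$

All of these objects are computable from $\mathcal H$. We state the next lemma abstractly because we will use it for two encodings.

**Lemma 12.** *For each graph $G$, let $\lhd_G$ be a transitive relation on its vertex sets. Assume that these relations are invariant under isomorphisms and satisfy (1). If $S_0\lhd_KS_t$ for all tests $t$, then $V\lhd_G\emptyset$ for every $\mathcal H$-graph $G$ with vertex set $V$.*

*Proof.* Applying (1) to $K$, with $X$ the vertex set of $H_t$, gives $\beta_t\lhd_{H_t}\alpha_t$ for every test $t$.

Let $V=\{v_1,\dots,v_n\}$, and let $G$ have $L$ edges. Form $G^+$ by adding isolated vertices $c_1,\dots,c_L$ to $G$. For $0\le j\le n$, put
$$V_j=\{v_1,\dots,v_j\},\qquad\gamma_j=V_j\cup\{c_i\mid i>\operatorname{cut}_G(V_j)\}.$$

Fix $j\ge1$. Since $v_j$ is good, an isomorphism maps $G[N[v_j]]$ to some $H\in\mathcal H$. Let $u$ be the image of $v_j$, let $T$ be the image of $V_{j-1}\cap N[v_j]$, and let $t=(H,u,T)$. Then
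$$\operatorname{cut}_G(V_j)-\operatorname{cut}_G(V_{j-1})=\deg(u)-2|T|=w.$$
So $\gamma_{j-1}$ and $\gamma_j$ differ on a set $X$ consisting of $v_j$ and $|w|$ of the vertices $c_i$. The latter are removed if $w\ge0$ and added if $w<0$. The isomorphism therefore extends to one from $G^+[N[X]]$ to $H_t$ that maps $\gamma_{j-1}\cap N[X]$ to $\alpha_t$ and $\gamma_j\cap N[X]$ to $\beta_t$. By (1), $\gamma_j\lhd_{G^+}\gamma_{j-1}$.

Transitivity gives $\gamma_n\lhd_{G^+}\gamma_0$. Both sets contain every $c_i$, since $\operatorname{cut}_G(V)=\operatorname{cut}_G(\emptyset)=0$. Applying (1) with $X=V$ yields $V\lhd_G\emptyset$. ∎

**Proposition 13.** *If an $\mathcal H$-graph exists, then $(\Delta_K,A_{\mathcal H},\overline{B_{\mathcal H}})$ is $\mathcal R$-forced, and $(\Delta_K,A_{\mathcal H},B_{\mathcal H})$ is not $\mathcal P$-admissible.*

*Proof.* Suppose that an operator in $\mathcal R$ does not infer $\overline{B_{\mathcal H}}$ from $A_{\mathcal H}$. Then $S_0$ is a minimal model of $A_{\mathcal H}$, so $S_0\preceq_KS_t$ for all $t$. Lemma 12 for $\preceq$ contradicts (2).

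Suppose that an operator in $\mathcal P$ infers $B_{\mathcal H}$ from $A_{\mathcal H}$. By right weakening and cautious monotony, $S_0\prec_KS_t$ for all $t$. Lemma 12 for $\prec$ contradicts (2). ∎

### 5.3 Operators Extending System Z

For the converse, we need an operator defined on all belief bases, most of which are not graph bases. Its core consists of two functions on the vertex sets of a graph:
$$f_G(S)=\operatorname{cut}_G(S)+|\{v\in S\mid v\text{ is bad}\}|,\qquad g_G(S)=|\{v\in S\mid v\text{ is good}\}|.$$

**Lemma 14.**

1. *Let $X,Y$ be disjoint vertex sets of $G$ with no edge between them, and let $G-Y$ result from deleting $Y$. Then $f_G(S)-f_{G-Y}(S\setminus Y)$ does not depend on $S\cap X$. The same holds for $g$.*
2. *If no connected component of $G$ is an $\mathcal H$-graph, then $f_G(S)\ge1$ for all nonempty $S$.*
3. *For every test $t$, we have $f_K(S_0)=f_K(S_t)$ and $g_K(S_0)=g_K(S_t)+1$.*

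*Proof.* 1. Both functions are sums of contributions of edges and vertices. Deleting $Y$ affects only the contributions of edges meeting $Y$ and of vertices in $N[Y]$. None of these involves $X$.

2. If $f_G(S)=0$, then $S$ is a union of components without bad vertices.

3. Passing from $\alpha_t$ to $\beta_t$ adds the good vertex $u$ and changes the cut by $w$. It changes the number of tokens, which are bad, by $-w$. ∎

We now extract a graph from an arbitrary base. Let $\Delta^\top$ be the set of conditionals of $\Delta$ with tautological antecedent. A world falsifying nothing verifies all of them, so $\Delta^\top\subseteq\Delta^0$.

A conditional $(B|A)\in\Delta^\top$ *expresses* a clause $C$ over distinct atoms if $B\equiv C$. In this case we say that $\Delta$ *contains* $C$. Such a conditional mentions all atoms of $C$. It mentions a repairable set $Y$ only if $C$ does, since otherwise a world falsifying it could not be repaired. Hence, for repairable $Y$,
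$$\Delta-Y\text{ contains }C\quad\text{iff}\quad\Delta\text{ contains }C\text{ and no atom of }C\text{ is in }Y.\tag{3}$$

**Proposition 15.** *If no $\mathcal H$-graph exists, then $(\Delta_K,A_{\mathcal H},B_{\mathcal H})$ is $\mathcal R^z$-admissible.*

*Proof.* For a base $\Delta$, define the graph $G=G(\Delta)$ as follows. Its vertices are the atoms $v$ such that $\Delta$ contains $\overline v$. Two vertices $u,v$ are adjacent if $\Delta$ contains $\overline u\vee\overline v$. Call a member of $\Delta^\top$ *ordinary* if it expresses none of these vertex and edge clauses.

Let $S(\omega)$ be the set of vertices true in $\omega$, and let $o_\Delta(\omega)$ be the number of ordinary conditionals falsified by $\omega$. Put $F_\Delta(\omega)=f_G(S(\omega))+o_\Delta(\omega)$ and
$$\rho_\Delta(\omega)=x^2\,\lambda_\Delta^{\Delta\setminus\Delta^\top}(\omega)+x\,F_\Delta(\omega)-g_G(S(\omega)).\tag{4}$$
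This definition is invariant under renaming, so $\rho$ is a valuation.

**(I)** The valuation is local. Let $(X,Y)$ be a splitting of $\Delta$. By (3), $G(\Delta-Y)$ results from $G$ by deleting the vertices in $Y$. No edge joins $X$ and $Y$, because no conditional mentions both. So Lemma 14.1 covers $f$ and $g$.

A conditional of $\Delta-Y$ is ordinary in $\Delta-Y$ iff it is ordinary in $\Delta$, and it keeps its $z$-value by Lemma 8. Passing to $\Delta-Y$ therefore changes $o$ and $\lambda$ only by the contributions of conditionals mentioning $Y$. These do not mention $X$.

**(II)** The induced relations extend System Z. It suffices to show that $\kappa^z(\omega)<\kappa^z(\omega')$ implies $\rho_\Delta(\omega)<\rho_\Delta(\omega')$. Let $\kappa^z(\omega')=j+1$.

If $j\ge1$, then $\omega'$ falsifies a member of $\Delta^j$, which lies outside $\Delta^\top$. So $\rho_\Delta(\omega')$ is positive of degree $j+2$, while $\rho_\Delta(\omega)$ has degree at most $j+1$.

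If $j=0$, then $\omega$ falsifies nothing, so $S(\omega)=\emptyset$ and $\rho_\Delta(\omega)=0$. If $\omega'$ falsifies a conditional outside $\Delta^\top$, then $\rho_\Delta(\omega')>0$. Otherwise, $o_\Delta(\omega')\ge1$ or $S(\omega')\ne\emptyset$. By Lemma 14.2, $F_\Delta(\omega')\ge1$, and again $\rho_\Delta(\omega')>0$.

**(III)** Part (II) implies (DI), and (TV) holds because $\rho_\emptyset=0$. By Proposition 7, $\rho$ induces an operator in $\mathcal R^z$. For $\Delta_K$, we have $G(\Delta_K)=K$ and $\rho_{\Delta_K}=xf_K-g_K$. By Lemma 14.3, $S_0$ is the only minimal model of $A_{\mathcal H}$. ∎

**Example 16 ($\Delta_P$ cont.).** Let $\mathcal H=\{P\}$. Every $\mathcal H$-graph has at least four vertices. The proof above therefore shows that the relations induced by (4) satisfy all postulates defining $\mathcal R$ on bases with at most three atoms. Yet $\rho_{\Delta_P}(\{p,u\})=2x-1<2x=\rho_{\Delta_P}(\{p\})$, so they infer $u$ from $p\overline q$. The inference of Example 5 is thus forced only through larger bases.

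### 5.4 Operators Extending System W

The operator of Proposition 15 may prefer a world to another that falsifies only some of the same conditionals. Extensions of System W cannot behave in this way. A modified encoding shows that the reduction does not depend on this behaviour.

For pairs $p=(a,b)$ and $q=(a',b')$ made of four distinct atoms, the *arc* from $p$ to $q$ is the clause $\overline a\vee\overline b\vee a'\vee\overline{b'}$. For a graph $G$, the base $\Delta'_G$ has two atoms $a_v,b_v$ for each vertex $v$. It consists of the conditionals $(C|\top)$ for the following clauses $C$:

- $\overline{a_v}$, $\ \overline{b_v}$ and $\overline{a_v}\vee b_v$, for each vertex $v$;
- the arc from $(a_u,b_u)$ to $(a_v,b_v)$, for each ordered pair of adjacent vertices $u,v$.

For a vertex set $S$, let $\widehat S$ be the world in which all $b_v$ are true and $a_v$ is true iff $v\in S$. Let $A'_{\mathcal H}=\widehat{S_0}\vee\bigvee_t\widehat{S_t}$ and $B'_{\mathcal H}=\widehat{S_0}$.

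**Proposition 17.** *If an $\mathcal H$-graph exists, then $(\Delta'_K,A'_{\mathcal H},\overline{B'_{\mathcal H}})$ is $\mathcal R^w$-forced and $(\Delta'_K,A'_{\mathcal H},B'_{\mathcal H})$ is not $\mathcal P^w$-admissible. Otherwise, the latter inference is $\mathcal R^w$-admissible.*

*Proof.* **(I)** Suppose that $G$ is an $\mathcal H$-graph with vertex set $V$. In the new encoding, the atoms of any vertex set can be repaired by making them false. Deleting these atoms yields the base of the remaining graph. By Lemma 3, comparing vertex sets $S$ through the worlds $\widehat S$ therefore gives relations satisfying (1).

As in Proposition 13, an operator violating the first or second claim has $\widehat V\preceq\widehat\emptyset$ or $\widehat V\prec\widehat\emptyset$ for $\Delta'_G$, respectively. But $\widehat\emptyset$ falsifies a proper subset of the conditionals falsified by $\widehat V$. So $\widehat\emptyset\prec\widehat V$ for every operator in $\mathcal P^w$, a contradiction.

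**(II)** Suppose that no $\mathcal H$-graph exists. For a base $\Delta$, redefine $G=G(\Delta)$ as follows. Its vertices are the pairs $(a,b)$ of distinct atoms such that $\Delta$ contains $\overline a$, $\overline b$ and $\overline a\vee b$. Two vertices without a common atom are adjacent if $\Delta$ contains both arcs between them. A member of $\Delta^\top$ is now *ordinary* unless it expresses $\overline a$ for a vertex $(a,b)$, or an arc between adjacent vertices.

Let $S(\omega)$ be the set of vertices whose atoms are both true in $\omega$. Define $\rho$ by (4), with
$$F_\Delta(\omega)=f_G(S(\omega))+o_\Delta(\omega)+\sum_{\text{vertices }(a,b),\ \omega\models b}\bigl(\deg(a,b)+1\bigr).$$

To check locality, let $(X,Y)$ be a splitting. Let $X'$ and $Y'$ be the sets of vertices with an atom in $X$ and in $Y$, respectively. The clauses $\overline a\vee b$ show that $X'$ and $Y'$ are disjoint, and the arcs show that no edge joins them. By (3), $G(\Delta-Y)=G-Y'$. So Lemma 14.1 covers $f$ and $g$, and $\lambda$ is handled as before. The last sum changes only in its terms for $N[Y']$, which do not involve $X$.

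The count $o$ changes in two ways. It loses conditionals mentioning $Y$, and these do not mention $X$. It may also gain conditionals expressing a clause $\overline a$, if a vertex $(a,b)$ with $b\in Y$ is deleted. In that case $a\notin X$. Hence $\rho$ is local.

**(III)** We claim that $F_\Delta(\omega)<F_\Delta(\omega')$ whenever the members of $\Delta^\top$ falsified by $\omega$ form a proper subset of those falsified by $\omega'$.

Because of the unit clauses, every atom of a vertex that is true in $\omega$ is true in $\omega'$. So $S=S(\omega)$ is contained in $S'=S(\omega')$. Let $R=S'\setminus S$, and let $R_1$ be the set of all vertices whose second atom is false in $\omega$ and true in $\omega'$.

If $p\in S$ is adjacent to $q\in R$, then $q\in R_1$. Otherwise, $\omega$ would falsify the arc from $p$ to $q$ while $\omega'$ would not. So there are at most $\sum_{q\in R_1}\deg q$ edges between $S$ and $R$, and these are the only edges that leave the cut. Let $e$ be the number of edges from $R$ to vertices outside $S'$. Then
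$$F_\Delta(\omega')-F_\Delta(\omega)\ \ge\ e+|\{q\in R\mid q\text{ is bad}\}|+|R_1|+\bigl(o_\Delta(\omega')-o_\Delta(\omega)\bigr).$$

All four terms are nonnegative. Suppose that they all vanish. Then no edge leaves $R$ and all its vertices are good, so $R=\emptyset$. Since also $R_1=\emptyset$, the two worlds falsify the same arcs between adjacent vertices. They falsify the same ordinary conditionals too. Hence there is a vertex $(a,b)$ with $a$ false in $\omega$ and true in $\omega'$. It is not in $S=S'$, so $b$ is false in $\omega'$. Then $\omega'$, but not $\omega$, falsifies an ordinary conditional expressing $\overline a\vee b$. This contradiction proves the claim.

**(IV)** Let $\omega<^{\mathsf w}\omega'$, and let $\Delta^j$ be the last part in which they falsify different conditionals. If they differ on a member of $\Delta^j\setminus\Delta^\top$, then $\rho_\Delta(\omega')-\rho_\Delta(\omega)$ is positive of degree $j+2$. Otherwise $j=0$, the $\lambda$-terms agree, and (III) gives $\rho_\Delta(\omega)<\rho_\Delta(\omega')$.

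So the induced relations extend System W and satisfy (DI). As $\rho_\emptyset=0$, Proposition 7 yields an operator in $\mathcal R^w$. Finally, $G(\Delta'_K)$ is a copy of $K$, and $\rho_{\Delta'_K}(\widehat S)$ equals $xf_K(S)-g_K(S)$ up to a constant. By Lemma 14.3, $\widehat{S_0}$ is the only minimal model of $A'_{\mathcal H}$. ∎

### 5.5 The Main Result

We can now determine the exact degree of undecidability.

**Theorem 18.**

1. *For $\mathcal C\in\{\mathcal R,\mathcal R^z,\mathcal R^w\}$, the set of $\mathcal C$-forced inferences is r.e.-complete.*
2. *For $\mathcal C\in\{\mathcal P,\mathcal P^z,\mathcal P^w,\mathcal R,\mathcal R^z,\mathcal R^w\}$, the set of $\mathcal C$-admissible inferences is co-r.e.-complete.*

*Hardness holds already for bases of conditionals $(C|\top)$ in which $C$ is a clause with at most two literals, or at most four for $\mathcal P^w$ and $\mathcal R^w$.*

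*Proof.* **(I)** For hardness, first consider the classes without superscript $w$. No preferential operator infers both $B_{\mathcal H}$ and its negation from the satisfiable formula $A_{\mathcal H}$. By Propositions 13 and 15, the following statements are therefore equivalent for the respective classes $\mathcal C$:

- an $\mathcal H$-graph exists;
- $(\Delta_K,A_{\mathcal H},\overline{B_{\mathcal H}})$ is $\mathcal C$-forced;
- $(\Delta_K,A_{\mathcal H},B_{\mathcal H})$ is not $\mathcal C$-admissible.

Proposition 17 gives the corresponding equivalences for $\mathcal P^w$ and $\mathcal R^w$. Now apply Lemma 10.

**(II)** For membership, enumerate all belief bases effectively, starting with the given one. Preferential relations respect logical equivalence, so each base has only finitely many candidate relations. Every instance of a condition defining $\mathcal C$ is a decidable constraint on the relations of at most two bases. Up to logical equivalence, any finite set of bases has a computable finite set of such instances.

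Form a tree whose nodes at depth $n\geq1$ are the choices of relations for the first $n$ bases that satisfy all constraints among them and omit the given inference. The tree is finitely branching, and its levels are computable. Its infinite branches are the operators in $\mathcal C$ that omit the inference. By König's lemma, the inference is forced iff some level is empty, which is semidecidable. Replacing "omit" by "contain" shows that inadmissibility is semidecidable. ∎

**Corollary 19.**

1. *It is undecidable whether a given total preorder on worlds is assigned to a given base by some operator in $\mathcal R$.*
2. *The $\mathcal R$-forced inferences form an operator in $\mathcal P$ that is not computable.*
3. *Given $\Delta'\subseteq\Delta$ and formulas $A,B$, it is undecidable whether every operator in $\mathcal P$ satisfies: $A\mathrel{|\!\sim}_\Delta B$ iff $A\mathrel{|\!\sim}_{\Delta'}B$.*

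*Proof.* 1. There are finitely many total preorders on $\Omega(\Sigma)$, so a decision procedure would decide $\mathcal R$-admissibility.

2. The conditions defining $\mathcal P$ are preserved under nonempty intersections. Apply Theorem 18.

3. Take $\Delta=\Delta_K$, $A=A_{\mathcal H}$, $B=B_{\mathcal H}$, and $\Delta'=\emptyset$ over the same signature. By (TV), the right side is false. So the equivalence holds throughout $\mathcal P$ iff $(\Delta_K,A_{\mathcal H},B_{\mathcal H})$ is not $\mathcal P$-admissible. ∎

Thus, Proposition 7 cannot be turned into a decidable criterion for the ranking of a single base. Nor can any algorithm recognize all cases in which the postulates guarantee that a subbase suffices for a query.

## 6 Two Decidable Cases

We now show that dropping rational monotony makes forced inference decidable. For rational operators, restricting the postulates to unconditional splittings makes both problems decidable.

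### 6.1 The Least Preferential Operator

Without rational monotony, a detour through larger bases as in Example 5 never forces a new inference.

**Definition 20 (splitting closure).** The relation $\mathrel{|\!\sim}^s_\Delta$ is defined by recursion on $|\Sigma|$. It is the least relation $\mathrel{|\!\sim}$ on $\mathcal L(\Sigma)$ that satisfies (DI) and System P and meets the following conditions. They range over all splittings $(X,Y)$ of $\Delta$, all $A,B\in\mathcal L(X)$ and all complete conjunctions $E$ over $\Sigma_3$.

**(S1)** $AE\mathrel{|\!\sim}B$ iff $AED\mathrel{|\!\sim}B$, for all satisfiable $D\in\mathcal L(Y)$.

**(S2)** If $Y\ne\emptyset$ and $AE\mathrel{|\!\sim}^s_{\Delta-Y}B$, then $AE\mathrel{|\!\sim}B$.

These are closure rules on the finitely many pairs of sets of worlds. So the least relation exists and is computable.

**Proposition 21.** *Splitting closure is the least preferential operator satisfying (CSynSplit$^g$), and it satisfies (Ren). Hence the $\mathcal P$-forced inferences are decidable.*

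*Proof.* By induction on $|\Sigma|$, every preferential operator satisfying (CSynSplit$^g$) extends splitting closure. Lexicographic inference is such an operator. So splitting closure satisfies (TV) and infers $\bot$ only from unsatisfiable formulas. Its definition gives (Ren), (CInd$^g$) and one direction of (CRel$^g$). For the other direction, we show that for repairable $U$ and $A,B\in\mathcal L(\Sigma\setminus U)$,
$$A\mathrel{|\!\sim}^s_\Delta B\quad\text{implies}\quad A\mathrel{|\!\sim}^s_{\Delta-U}B.\tag{5}$$

**(I)** We construct an auxiliary relation $Q_{\Delta,U}$, identifying formulas with their sets of models. Fix a finite ordered set of states for $\mathrel{|\!\sim}^s_{\Delta-U}$. Let $\mu(A)$ be the set of labels of the minimal states satisfying $A$. Let $h=\lambda_\Delta^\Gamma$, where $\Gamma$ consists of the conditionals mentioning $U$.

The new states are the pairs of an old state and a world over $U$, labelled by concatenation. Order them first by the $h$-value of their labels and, for equal values, by their old states. This strict partial order defines a relation $Q_{\Delta,U}$ satisfying System P. Write $A^\circ$ for the set of $h$-minimal elements of $A$, and $\operatorname{pr}$ for deleting the atoms in $U$. The labels of the minimal new states satisfying $A$ form the set
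$$\nu(A)=\{\omega\in A^\circ\mid\operatorname{pr}\omega\in\mu(\operatorname{pr}A^\circ)\}.$$

If $A\in\mathcal L(\Sigma\setminus U)$, every model of $A$ can be repaired on $U$ to reach $h=0$. Hence $\operatorname{pr}\nu(A)=\mu(A)$, so $Q_{\Delta,U}$ agrees with $\mathrel{|\!\sim}^s_{\Delta-U}$ on $\mathcal L(\Sigma\setminus U)$. To prove (5), it thus suffices to show that $Q_{\Delta,U}$ contains $\mathrel{|\!\sim}^s_\Delta$. We do this by induction on $|\Sigma|$, for all $U$ simultaneously, by checking (DI), (S1) and (S2) for $Q_{\Delta,U}$.

**(II)** The agreement just noted gives (DI) for the conditionals outside $\Gamma$. Let $(B|A)\in\Gamma\cap\Delta^j$. By tolerance, some world verifying it has $h<x^j$, whereas every world falsifying it has $h\ge x^j$. So $A^\circ\subseteq B$.

**(III)** Fix a splitting $(X,Y)$, a complete conjunction $E$, and nonempty sets $A\subseteq\Omega(X)$ and $D\subseteq\Omega(Y)$. Write $h=h_1+h_2$, where $h_2$ collects the conditionals mentioning $Y$. Given $E$, the function $h_1$ depends only on $X$, and $h_2$ only on $Y$. Let $A_*$ and $D_*$ be the sets of their minimizers in $A$ and $D$. Then $(AED)^\circ=A_*ED_*$.

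Let $J$ be the set of reducts to $X\setminus U$ of the worlds in $\mu\bigl((\operatorname{pr}A_*)(\operatorname{pr}E)(\operatorname{pr}D_*)\bigr)$. The reducts to $X$ of the worlds in $\nu(AED)$ form the set
$$\{\omega\in A_*\mid\operatorname{pr}\omega\in J\}.\tag{6}$$
By Lemma 8.2 and (S1) for $\Delta-U$, the set $J$ is unchanged if $\operatorname{pr}D_*$ is replaced by $\top$. So (6) does not depend on $D$, which proves (S1).

For (S2), let $Y\ne\emptyset$. By Lemma 8, $U\setminus Y$ is repairable in $\Delta-Y$, and $h_1$ is the function used to define $Q_{\Delta-Y,\,U\setminus Y}$. For that relation, the reducts to $X$ of the minimal labels in $AE$ are given by (6) with a set $J'$ in place of $J$. Here $J'$ is obtained like $J$, from the premise $(\operatorname{pr}A_*)(\operatorname{pr}E)$ and the base $\Delta-(U\cup Y)$.

If $Y\subseteq U$, then $J=J'$. Otherwise, $J\subseteq J'$ by (S2) for $\Delta-U$. Now let $AE\mathrel{|\!\sim}^s_{\Delta-Y}B$. By induction, $Q_{\Delta-Y,\,U\setminus Y}$ infers $B$ from $AE$. Since $J\subseteq J'$, so does $Q_{\Delta,U}$. ∎

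Rational monotony adds nothing to the consequences of System P alone (Lehmann and Magidor, 1992). In the presence of (Ren) and (CSynSplit$^g$), Proposition 21 and Theorem 18 show that it adds an undecidable set of consequences.

### 6.2 Unconditional Syntax Splitting

Let $\mathcal R_0$ be the class of rational operators satisfying (Ren) and (SynSplit).

**Proposition 22.** *It is decidable whether a given total preorder $\preceq$ is assigned to a given base $\Delta$ by some operator in $\mathcal R_0$. Hence the $\mathcal R_0$-forced and the $\mathcal R_0$-admissible inferences are decidable.*

*Proof.* Link two atoms if they occur in a common conditional. Let $X_1,\dots,X_r$ be the resulting connected components of $\Sigma$, with subbases $\Delta_1,\dots,\Delta_r$. Introduce unknowns $y_i(\upsilon)$ for $\upsilon\in\Omega(X_i)$, and consider the finite system of homogeneous linear equations and strict inequalities stating that:

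- the sum $\sum_iy_i(\omega^{X_i})$ orders the worlds exactly as $\preceq$ does;
- $y_i(\upsilon)=y_j(\pi\upsilon)$ whenever $\pi$ renames $\Delta_i$ to $\Delta_j$, where $i=j$ is allowed;
- $y_i$ is constant if $\Delta_i$ is empty.

We claim that the required operator exists iff $\preceq$ satisfies (DI) for $\Delta$ and the system has a rational solution. Both conditions are decidable.

Suppose that the operator exists. The proofs of Lemma 3 and Proposition 7 remain valid if only splittings with $\Sigma_3=\emptyset$ are considered throughout. So the operator is induced by a valuation $\rho$ that is local for these splittings. Then $\rho_\Delta(\omega)-\sum_i\rho_{\Delta_i}(\omega^{X_i})$ is constant. Together with (TV), this shows that $y_i=\rho_{\Delta_i}$ solves the system in an ordered abelian group. If there were no rational solution, Fourier–Motzkin elimination would derive $0<0$ by integer combinations that are valid in every such group.

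Conversely, suppose that both conditions hold. Then each $y_i$ satisfies (DI) for $\Delta_i$. For a connected base, take the renamed function $y_i$ if the base is a renaming of some $\Delta_i$, and take $\kappa^z$ otherwise. The second condition of the system makes this well defined. For an arbitrary base, sum over its components. The resulting valuation is local for splittings with $\Sigma_3=\emptyset$, satisfies (DI) and (TV), and induces $\preceq$ for $\Delta$. ∎

## 7 Conclusions and Future Work

In this article, we asked which inferences generalized conditional syntax splitting enforces and which it permits. For rational operators invariant under renaming, both questions are undecidable, even for extensions of System W. The second is also undecidable for preferential operators invariant under renaming. Individual operators satisfying the postulate can of course be computable, but no computable operator draws exactly the inferences on which the rational, renaming-invariant ones agree. For preferential operators, splitting closure provides such a common core.

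Our reduction relies on the feature that distinguishes generalized safety from the safety of Heyninck et al. (2023): the subbases in (1) share the nontrivial conditionals $(\overline v|\top)$. Whether the two problems are decidable for rational operators under that earlier postulate remains open. We also leave open the case of rational operators without (Ren), and the exact complexity of splitting closure.
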